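\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rank}{\operatorname{rank}}

\title{Additive Networks of Chen-Fliess Series:\\ Generic Accessibility and Lie Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an additive network of fixed Chen-Fliess series of finite Lie rank which is driven at one node and measured at one node, with every node lying on a walk between the two. Two properties are proved for almost all connection weights. First, the network is strongly accessible if no node has a linear factor. Second, if in addition no node has an affine symmetry, then the Lie rank of the input-output map is the sum of the Lie ranks of the nodes. Thus no cancellation occurs, and the matching conditions of linear structural control theory are not needed. Almost every node of each dimension satisfies both hypotheses, and neither can be omitted. The formula extends to networks which also contain linear nodes and Wiener nodes whose static maps are analytic on the real line with nonrational derivative. Under a nonresonance condition, these nodes contribute exactly the McMillan degree of the linear part of the network.
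\end{abstract}

\section{Introduction}

A network of dynamical systems can usually be driven and measured at only a few nodes. How much of its state can be reached, and how much is visible in the input-output map? For linear systems with independent weights, the answer goes back to Lin \cite{Lin}. Connectivity is not enough. The graph must also be free of dilations, which leads to the matching conditions used to count driver nodes \cite{Liu}. The same conditions govern networks of identical single-input, single-output linear nodes of any order \cite{Commault}, but their relevance to nonlinear networks has been questioned \cite{Jiang}. Angulo, Aparicio and Moog \cite{Angulo} showed that connectivity does suffice for accessibility and observability when the entire vector field is generic among those compatible with the graph. Polynomial systems with generic coefficients are treated in \cite{Pickard}. These results do not decide the question for given nodes coupled additively, as such vector fields are far from generic. The classical criteria for recurrent neural networks \cite{Albertini,SontagSussmann} do fix the nonlinearity, but they assume that every node is driven directly.

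The setting in which the nodes are fixed and only the weights are random was taken up by Gray, Duffaut Espinosa and Ebrahimi-Fard \cite{GDE}, building on \cite{GE}. Their nodes are Chen-Fliess series $c_k$. They proved that the generating series $d_{ji}$ from node $i$ to node $j$ is locally convergent, and that it generically inherits a relative degree from the nodes. Relative degree concerns cancellation in the leading input dependent term only. Cancellation of dynamics is measured by the Lie rank $\rho_L(d_{ji})$, which is the dimension of a minimal realization. It is also the number needed to say how much dynamics remains after feedback linearization, an application suggested in \cite{GDE}.

Two results are proved here for nodes of finite Lie rank. The first concerns accessibility. If no node has a \emph{linear factor} and every node can be reached from the input, then the network is strongly accessible for generic weights. For identical nodes, the absence of a linear factor is also necessary for this to hold on every such graph. The second and main result is the formula
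\begin{equation}\label{eq:main}
\rho_L(d_{ji})=\deg H+\sum_{k\ \text{strictly nonlinear}}\rho_L(c_k).
\end{equation}
A node is \emph{strictly nonlinear} if it has neither a linear factor nor an \emph{affine symmetry}. This class contains almost every node of each dimension, as well as pendulums and logistic nodes. The other nodes may be linear, or of Wiener type with a static map which is analytic on $\re$ and has nonrational derivative. The term $\deg H$ is the McMillan degree of the linear system left when the nonlinear elements are cut out and their terminals are regarded as extra inputs and outputs. The formula requires that every nonlinear element be connected to the input and to the output, and that no pole of $H$ be a \emph{resonance} of a strictly nonlinear node. It then holds for any weighting matrix after generic gains are placed before and after each nonlinear node. In effect, each nonlinear element serves the rest of the network as a free actuator and a free sensor.

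The proofs rest on the fact that a gain $a$ multiplies a Lie bracket by $a^N$, where $N$ is the number of control fields in the bracket. This grading is familiar from ensemble control \cite{Li}. It is used here to show that a cancellation which persists for all $a$ forces a linear factor or an affine symmetry inside a single node. The network is then assembled along an ear decomposition of its graph.

Section~\ref{sec:prelim} collects the background and defines the classes of nodes. Accessibility is treated in Section~\ref{sec:access} and the Lie rank in Section~\ref{sec:rank}. The last section gives the conclusions and the cases left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Chen-Fliess series and realizations}

Let $X=\{x_0,x_1\}$, and let $X^\ast$ be the set of words over $X$. A series $c=\sum_\eta\langle c,\eta\rangle\eta$ with $|\langle c,\eta\rangle|\le K^{|\eta|+1}|\eta|!$ for some $K$ is \emph{locally convergent}. It defines the operator $y=\sum_\eta\langle c,\eta\rangle E_\eta[u]$, where $E_\eta[u]$ is the iterated integral of $(1,u)$ indexed by $\eta$ \cite{Fliess81}. All functions and vector fields below are analytic, and the Lie derivative of $\phi$ along $f$ is written $f\phi$. The system
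\[
\dot z=f(z)+g(z)u,\qquad z(0)=z_0,\qquad y=h(z)
\]
\emph{realizes} $c$ if $\langle c,x_{i_1}\cdots x_{i_k}\rangle=g_{i_k}\cdots g_{i_1}h(z_0)$, where $g_0=f$ and $g_1=g$.

Let $\Lie$ be the free Lie algebra on $X$. The \emph{Lie rank} $\rho_L(c)$ is the rank of the array $\langle c,\eta q\rangle$ with $\eta\in X^\ast$ and $q\in\Lie$. Let $\Lie_N$ be the ideal spanned by the brackets containing $x_1$ at least $N$ times, and put
\[
\Delta_N(z)=\{q(f,g)(z):q\in\Lie_N\}.
\]
A distribution is \emph{full} where it equals the tangent space. The system is \emph{accessible} if $\Delta_0(z_0)$ is full and \emph{strongly accessible} if $\Delta_1(z_0)$ is full. It will be called \emph{totally accessible} if every $\Delta_N(z_0)$ is full. It is \emph{observable} if the differentials of $h$ and its iterated Lie derivatives have full rank at $z_0$. The following facts are standard.

\begin{itemize}
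\item[(F1)] A locally convergent series has a realization if and only if its Lie rank is finite. Every realization has dimension at least $\rho_L(c)$, with equality exactly when it is accessible and observable \cite{Fliess83,Isidori}.
\item[(F2)] There is a local integral manifold of $\Delta_0$ through $z_0$, called the \emph{leaf}. The restriction of the system to the leaf is accessible. A function vanishes on the leaf if and only if its generating series is zero \cite{Nagano,Isidori}.
\item[(F3)] If a space of vector fields or one-forms is invariant under the Lie derivative along $Y$, then the flow of $Y$ preserves its pointwise span. For an accessible system, all the $\Delta_N$ and the observability codistribution therefore have constant rank on a common neighborhood of $z_0$ \cite{SJ,Isidori}.
\item[(F4)] Consider homogeneous linear equations in finitely many unknowns whose coefficients are analytic in a parameter on a connected domain. The maximal rank is attained \emph{generically}, that is, outside the zero set of a nonzero analytic function. If this rank is not full, then Cramer's rule gives an analytic family of solutions which is not identically zero. If the coefficients are polynomial, then so are the function and the family.
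\item[(F5)] A space of functions which is annihilated by $g$ and invariant under $f$ is annihilated by $\Delta_1$. For a strongly accessible system it consists of constants.
\end{itemize}

A function $p$ is \emph{excited} if $gf^{r-1}p\not\equiv0$ for some $r\ge1$. Taking the least such $r$, it is \emph{regular} at the points where $gf^{r-1}p\ne0$. These are the points where it has relative degree $r$. By (F5), every nonconstant function on a strongly accessible system is excited.

A \emph{signal} is the output of some system driven by a given free input, identified with its generating series. By forming a product and applying (F2), any finite set of signals can be regarded as functions on one accessible system.

\subsection{Classes of nodes}

\begin{definition}\label{def:node}
The following notions refer to germs at a point of the state space of $(f,g,h)$.
\begin{enumerate}
\item A \emph{linear factor} is a vector space $\Phi$ of functions, not all constant, such that $g\Phi\subseteq\re$ and $f\Phi\subseteq\Phi$.
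\item An \emph{affine symmetry} is a nonzero vector space $\mathcal V$ of vector fields such that
\[
\mathcal Vh\subseteq\re,\qquad [g,\mathcal V]\subseteq\re g,\qquad [f,\mathcal V]\subseteq\mathcal V+\re g.
\]
\item A number $\lambda\in\mathbb C$ is a \emph{resonance} if $g\phi$ and $f\phi-\lambda\phi-h$ are constant for some complex valued function $\phi$.
\end{enumerate}
\end{definition}

A linear factor is a part of the state which obeys a linear equation driven by $u$. An affine symmetry is an infinitesimal change of state which, together with a change $\delta u=\alpha(t)u+\gamma(t)$ of the input, alters the output only by a function of time. A resonance is a state function obtained from $u$ and $y$ by a first order linear filter which involves $y$. For a series, these terms refer to its minimal realization, and to the point $z_0$ unless stated otherwise.

\begin{definition}
A node is \emph{linear} if $c=\sum_{k\ge0}\gamma_kx_0^kx_1$ has a nonzero rational transfer function. It is an \emph{admissible Wiener node} if it is a linear node followed by a static map $\sigma$ which is analytic on $\re$ and whose derivative is not a rational function. It is \emph{strictly nonlinear} if $0<\rho_L(c)<\infty$ and there is no linear factor and no affine symmetry at any point of some neighborhood $U$ of $z_0$.
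\end{definition}

The maps $\tanh$, $\exp$ and $\sin$ are admissible. The neighborhood $U$ is always taken to be connected and small enough that the node is accessible and observable at each of its points. The first result shows that strict nonlinearity is the typical case.

\begin{proposition}\label{pr:generic}
Let $(f,g,h)$ have dimension $n\ge1$. Suppose each of the families
\[
(\ad_g^kf,\;g^kh),\quad 2\le k\le n+2,\qquad\text{and}\qquad (d(g^kh),\;k\,g^kh),\quad 1\le k\le n+1,
\]
is a basis of $\re^{n+1}$ at $z_0$. Then the node is strictly nonlinear of Lie rank $n$ and has no resonance. The hypothesis fails only on a proper algebraic set of Taylor coefficients.
\end{proposition}

\begin{proof}
The hypothesis persists near $z_0$ and implies accessibility and observability. Suppose $f\phi=\psi+\kappa h$, where $\kappa$, $g\phi$ and $g\psi$ are constant. Then $(\ad_g^kf)\phi=\kappa g^kh$ for $k\ge2$, so $d\phi=0$ and $\kappa=0$. This excludes linear factors and resonances. If $\theta h$ is constant and $[\theta,g]=\alpha g$ with $\alpha\in\re$, then $\theta g^kh=k\alpha g^kh$ for $k\ge1$, so $\theta=0$.

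It remains to see that neither determinant vanishes identically. Take $g=\partial/\partial z_1$. The entries of the first matrix are then distinct Taylor coefficients. In the second, the choice $(gh,g^2h,g^3h)(z_0)=(1,0,1)$ makes the first and last columns independent, and the other columns are free.
\end{proof}

\begin{example}\label{ex:nodes}
Definition~\ref{def:node} is often easy to check directly.

(a) Let $\dot y=\psi(y)+u$ with $\psi$ not affine. A linear factor would consist of affine functions and an affine symmetry of constant fields. In both cases the condition on $f$ makes $\psi$ affine. Hence the node is strictly nonlinear. Similarly, it has no resonance.

(b) Let $\ddot y=-\sin y+u$. An element of a linear factor has the form $\phi=\alpha\dot y+\chi(y)$, and $f\phi=\chi'(y)\dot y-\alpha\sin y$. Invariance shows in turn that every $\chi$ is affine, every $\alpha$ is zero, and every $\chi$ is constant. An element of an affine symmetry has the form $\theta=\gamma\partial_y+\tau\partial_{\dot y}$ with $\gamma$ constant. Since $[f,\theta]y=-\tau$, the coefficient $\tau$ is constant too. Then $[f,\theta]=-\tau\partial_y+\gamma\cos y\,\partial_{\dot y}$ forces every $\gamma$, and hence every $\tau$, to vanish. The pendulum is thus strictly nonlinear.

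(c) Let $\dot y=y(\kappa-y+u)$ with $y(0)>0$. The only candidates are $\phi=\alpha\log y+\text{const}$ and $\theta=\gamma\partial_y$. The conditions on $f\phi$ and $[g,\theta]$ give $\alpha=\gamma=0$. This node is strictly nonlinear, and $\phi=-\log y$ shows that it has the resonance $\lambda=0$.
\end{example}

\subsection{Additive networks}

Following \cite{GE,GDE}, an \emph{additive network} consists of nodes $u_k\mapsto y_k$ with locally convergent generating series $c_k$, $k=1,\ldots,m$, connected by
\[
u_k=v_k+\sum_{l=1}^mW_{kl}y_l.
\]
Fix nodes $i$ and $j$, set $v_k=0$ for $k\ne i$, and let $d_{ji}$ be the generating series of $v_i\mapsto y_j$. Its coefficients are polynomials in $W$. It is assumed throughout that $0<\rho_L(c_k)<\infty$.

Number the nonlinear nodes $1,\ldots,M$. Each supplies one \emph{element}. An admissible Wiener node supplies the \emph{static} element $\sigma_k$. Any other nonlinear node is itself a \emph{dynamic} element, described by a minimal realization. From now on $u_k$ denotes the input of element $k$, so that
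\begin{equation}\label{eq:elements}
y_k=\sigma_k(u_k)\qquad\text{or}\qquad \dot z_k=f_k(z_k)+g_k(z_k)u_k,\quad y_k=h_k(z_k).
\end{equation}
Write $y_0$ for the external input and $u_0$ for the measured output. Removing the elements leaves a linear system $(y_0,\ldots,y_M)\mapsto(u_0,\ldots,u_M)$. Let $H$ be its transfer matrix and $(A,B,C,D)$ a minimal realization, whose dimension is $\deg H$. Note that $D_{00}=0$, and that $D_{lk}=0$ whenever element $l$ is static. The \emph{reduced graph} $\Gamma$ has vertices $0,\ldots,M$ and an edge $k\to l$ when $H_{lk}\ne0$.

\emph{Gains} $a_k,b_k$ are introduced by multiplying row $k$ of $W$ by $a_k$ and column $k$ by $b_k$, for $k=1,\ldots,M$. Put $a_0=b_0=1$. For nonzero gains, and up to a rescaling of its input and output, the resulting map is realized by \eqref{eq:elements} together with
\begin{equation}\label{eq:network}
\dot x=Ax+\sum_{k=0}^Mb_kB_ky_k,\qquad x(0)=0,\qquad u_l=a_l\Big(C_lx+\sum_{k=0}^Mb_kD_{lk}y_k\Big).
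\end{equation}
This will be called the \emph{network realization}. If every node is a dynamic element, then $H$ is constant, and it is simply the interconnection of the minimal realizations of the nodes.

\section{Additive Networks of Chen-Fliess Series: Accessibility}\label{sec:access}

The aim of this section is to show that the network realization is generically strongly accessible. The first two lemmas concern a single node.

\begin{lemma}\label{le:total}
An accessible system with no linear factor at $z_0$ is totally accessible.
\end{lemma}

\begin{proof}
By (F3), each $\Delta_N$ has constant rank. It is involutive, and $f$ and $g$ project to its local space of leaves. If $\Delta_1$ is not full, then this space is a line on which $g=0$ and $f\ne0$. A coordinate $\phi$ with $f\phi=1$ gives the linear factor spanned by $1$ and $\phi$. So $\Delta_1$ is full.

On the space of leaves of $\Delta_2$, the fields from $\Lie_1$ commute and span the tangent space. In suitable coordinates they are exactly the constant fields. Since $\ad_f$ preserves them, $f$ is affine, while $g$ is constant. The affine functions form a linear factor unless this space is a point. So $\Delta_2$ is full.

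For $N>2$, the nilpotent Lie algebra $\mathfrak n=\Lie_1/\Lie_N$ acts transitively on the space of leaves of $\Delta_N$. Let $\mathfrak h$ be the isotropy subalgebra at the base point. As $\Lie_2=[\Lie_1,\Lie_1]$ and $\Delta_2$ is full, $\mathfrak h+[\mathfrak n,\mathfrak n]=\mathfrak n$. In a nilpotent Lie algebra this implies $\mathfrak h=\mathfrak n$, so the space is a point.
\end{proof}

\begin{lemma}\label{le:filter}
Let $\Delta_N(z_0)$ be full for some $N\ge1$. Append to $(f,g,h)$ the filter $\dot w=\Lambda w+\beta h(z)$, where $(\Lambda,\beta)$ is controllable. If the corresponding distribution $\tilde\Delta_N$ is not full at $(z_0,0)$, then some eigenvalue of $\Lambda$ is a resonance. When $N=1$, the associated function satisfies $g\phi=0$.
\end{lemma}

\begin{proof}
Let $\tilde f$ be the extended drift. The constant fields in the $w$ directions commute with $g$, and $\ad_{\tilde f}$ acts on them as $-\Lambda$. They therefore commute with every field from $\Lie_1$. The translations in $w$ and the flows of the fields from $\Lie_1$ together act transitively, preserve $\tilde\Delta_N$, and fix these constant fields. Hence $\tilde\Delta_N$ has constant rank and meets the $w$ directions in a constant subspace $V$, which is $\Lambda$-invariant. Since $\tilde\Delta_N$ projects onto the $z$ directions, $V$ is proper. Modulo $V$, the leaves of $\tilde\Delta_N$ are the translates of one graph over $z$.

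Choose a complex row vector $\pi\ne0$ with $\pi V=0$ and $\pi\Lambda=\lambda\pi$. By controllability it can be normalized so that $\pi\beta=1$. There is then a first integral of $\tilde\Delta_N$ of the form $\psi=\pi w-\phi(z)$. The functions
\[
g\psi=-g\phi,\qquad \tilde f\psi-\lambda\psi=h-f\phi+\lambda\phi
\]
are first integrals which depend on $z$ alone, so they are constant. If $N=1$, then $g$ lies in $\tilde\Delta_1$ and $g\psi=0$.
\end{proof}

Next consider a node fed by a \emph{driver} $\dot s=F(s)+G(s)v$, $s(0)=s_0$, through $u=ap(s)$. Here $p$ is excited, with least index $r$. The cascade has drift $F_a=F+f+apg$ and control field $G$. Put $Y_k=\ad_F^kG$. Then $Y_kp=0$ for $k<r-1$ and $Y_{r-1}p=\pm GF^{r-1}p$ \cite[Section~4.1]{Isidori}. It follows that
\[
\ad_{F_a}^kG=Y_k\quad(k<r),\qquad \ad_{F_a}^rG=Y_r-a(Y_{r-1}p)g.
\]
Near a regular point of $p$, define the following fields on the driver, which do not depend on $a$:
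\[
R_1=-Y_r/(Y_{r-1}p),\qquad R_0=F-pR_1.
\]
They have two uses. First, $R_1+ag$ is a multiple of $\ad_{F_a}^rG$ by a function, and $R_0+f=F_a-p(R_1+ag)$. Taking brackets gives
\begin{equation}\label{eq:split}
q(R_0,R_1)+q(f,ag)\in\Delta_1^{a},\qquad q\in\Lie_1,
\end{equation}
where $\Delta_1^a$ is the distribution $\Delta_1$ of the cascade. Second, induction on $k$ in $Y_{k+1}\phi=FY_k\phi-Y_kF\phi$ shows for a function $\phi(s)$ that
\begin{equation}\label{eq:decouple}
G\phi=0,\quad F\phi=\Psi(p,\phi)\qquad\Longrightarrow\qquad Y_k\phi=0\ \ (k<r),\quad R_1\phi=\frac{\partial\Psi}{\partial p}(p,\phi).
\end{equation}

\begin{lemma}\label{le:leaf}
Let the driver be accessible, $p$ excited, and $(f,g)$ totally accessible. For all but finitely many $a$, the space $\Delta_1^a(s_0,z_0)$ contains every $z$ direction. The cascade is then accessible, and it is strongly accessible if the driver is.
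\end{lemma}

\begin{proof}
By accessibility, a piecewise constant input steers $s_0$ to a regular point $s_1$ of $p$ in an arbitrarily short time. For $|a|<1$, the node then arrives at a state $z(a)$ which is analytic in $a$ and at which every $\Delta_N$ is full. The subspace
\[
\mathcal K=\{q\in\Lie_1:q(R_0,R_1)(s_1)=0\}
\]
has finite codimension in $\Lie_1$. By \eqref{eq:split}, the vectors $q(f,ag)(z(a))$ with $q\in\mathcal K$ lie in $\Delta_1^a(s_1,z(a))$.

Suppose that for every $|a|<1$ they fail to span the $z$ directions. By (F4), they are annihilated by an analytic row vector $\omega(a)\not\equiv0$. Define linear forms $\omega_k$ on $\Lie_1$ by
\[
\omega(a)\,q(f,ag)(z(a))=\sum_{k\ge0}a^k\omega_k(q).
\]
All of them vanish on $\mathcal K$, so their span is generated by finitely many, say $\omega_0,\ldots,\omega_{N-1}$. Moreover, $\omega_k$ vanishes on $\Lie_{k+1}$. Hence all of them vanish on $\Lie_N$. This means that $\omega(a)$ annihilates $\Delta_N(z(a))$ for $a\ne0$, a contradiction.

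So for some $a$, every $z$ direction lies in $\Delta_1^a(s_1,z(a))$. The flows of the cascade preserve both $\Delta_1^a$ and the $z$ directions, so the same holds at $(s_0,z_0)$. The projection of $\Delta_1^a(s_0,z_0)$ to the driver is independent of $a$. The property in question is therefore a maximal rank condition on vectors polynomial in $a$, and (F4) applies.
\end{proof}

The counterpart for static elements is as follows.

\begin{lemma}\label{le:staticleaf}
Let the driver be strongly accessible, $p$ nonconstant, $(\Lambda,\beta)$ controllable, and $\sigma$ analytic on $\re$ and not a polynomial. For generic $a$, the driver extended by $\dot w=\Lambda w+\beta\sigma(ap)$ is strongly accessible.
\end{lemma}

\begin{proof}
For $\lambda\in\mathbb C$, let $\mathcal F_\lambda$ be the space of analytic $\chi:\re\to\mathbb C$ for which some germ $\phi$ at $s_0$ has $G\phi=0$ and $F\phi-\lambda\phi-\chi(p)$ constant. Near a regular point, put $Y=Y_{r-1}/(Y_{r-1}p)$. By \eqref{eq:decouple}, $Y\phi=0$ and $R_1\phi=\chi'(p)$. Since $Yp=1$,
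\[
(\ad_Y^kR_1)\phi=\chi^{(k+1)}(p),\qquad k\ge0.
\]
Thus $\chi$ is constant as soon as $d\phi$ vanishes at one regular point. Given more pairs $(\chi,\phi)$ than the dimension of the driver, some nontrivial combination has this property. So $\mathcal F_\lambda$ is finite dimensional.

If the lemma were false, then by (F4) and Lemma~\ref{le:filter} every function $\sigma(a\,\cdot)$ would lie in the sum of the $\mathcal F_\lambda$ over the eigenvalues of $\Lambda$. But these functions span an infinite dimensional space, as $\sigma$ has infinitely many nonzero Taylor coefficients.
\end{proof}

To apply the lemmas, each element is given its own copy of the linear dynamics. Let $(\Lambda,\beta)$ be a controllable single-input pair such that $\Lambda$ and $A$ have the same characteristic polynomial. Define matrices $T_k$ by $T_k\Lambda^n\beta=A^nB_k$, $n\ge0$. Call a set $S$ of vertices of $\Gamma$ \emph{rooted} if it contains $0$ and each of its vertices can be reached from $0$ within $S$. For such a set, let $\Sigma_S$ be the system with a new input $v$ formed by the elements in $S$ and
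\begin{equation}\label{eq:cover}
\dot y_0=v,\qquad \dot w_k=\Lambda w_k+\beta y_k,\qquad u_l=a_l\sum_{k\in S}b_kp_{lk},\qquad k,l\in S,
\end{equation}
where
\[
p_{lk}=C_lT_kw_k+D_{lk}y_k.
\]
Initially $y_0=0$ and $w_k=0$. The transfer function from $y_k$ to $p_{lk}$ is $H_{lk}$. When $S$ contains every vertex, $x=\sum_kb_kT_kw_k$ satisfies \eqref{eq:network}.

\begin{lemma}\label{le:nonconstant}
If $S$ is rooted and $l$ has an incoming edge from $S$, then $p=\sum_{k\in S}b_kp_{lk}$ is a nonconstant function on $\Sigma_S$ for generic gains.
\end{lemma}

\begin{proof}
One choice of gains suffices. Set every $b_k=1$, and set $a_k=0$ for static $k$. Up to a constant, $p$ is the sum of the terms $C_lT_kw_k$ and of the terms $D_{lk}y_k$ with $k$ not static. These involve separate variables, so $p$ is nonconstant unless they all vanish. In that case $D_{lk}\ne0$ for some static $k\in S$, and this one gain is changed to $a_k=1$. Then $p=D_{lk}\sigma_k(u_k)+\text{const}$. Here $u_k$ is a nonzero linear form in the filter states, since $k$ has an incoming edge from $S$.
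\end{proof}

\begin{theorem}\label{th:access}
Suppose that no dynamic element has a linear factor, no pole of $H$ is a resonance of a dynamic element, and every vertex of $\Gamma$ can be reached from $0$. Then for generic gains the network realization is strongly accessible, and so is $\Sigma_S$ for every rooted $S$.
\end{theorem}

\begin{proof}
The system $\Sigma_{\{0\}}$ is linear and controllable. Every rooted set is obtained from $\{0\}$ by repeatedly adding a vertex $l$ with an incoming edge from the current set $S$. Choose the gains in $S$ so that $\Sigma_S$ is strongly accessible and the function $p$ in Lemma~\ref{le:nonconstant} is nonconstant. Set $b_l=0$. Then $\Sigma_{S\cup\{l\}}$ is a cascade in which $a_lp$ drives element $l$ and its filter. If the element is dynamic, then together with its filter it is totally accessible by Lemmas~\ref{le:total} and~\ref{le:filter}, so Lemma~\ref{le:leaf} applies. If it is static, then Lemma~\ref{le:staticleaf} applies. Hence $\Sigma_{S\cup\{l\}}$ is strongly accessible for some gains, and so for generic gains by (F4).

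Now let $S$ contain every vertex. When all $b_k\ne0$, the map $w\mapsto\sum_kb_kT_kw_k$ is onto because $(A,B)$ is controllable. So the network realization preceded by the integrator $\dot y_0=v$ is strongly accessible. Apart from multiples of $\partial/\partial y_0$, the fields from $\Lie_1$ for this system are polynomials in $y_0$ whose coefficients are fields from $\Lie_1$ for the network realization. The latter is therefore strongly accessible.
\end{proof}

For identical nodes the condition is exact, and one graph with three nodes tests it.

\begin{corollary}\label{co:identical}
For interconnections of copies of the minimal realization of a series $c$, the following are equivalent.
\begin{enumerate}
\item The series $c$ has no linear factor.
\item On every graph whose nodes can all be reached from the driven node, the interconnection is strongly accessible for generic weights.
\item On the graph $2\leftarrow1\to3$ driven at node $1$, it is strongly accessible for some weights.
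\end{enumerate}
\end{corollary}

\begin{proof}
Treat every node as a dynamic element, so that $H$ has no poles. Then Theorem~\ref{th:access} and (F4) show that the first statement implies the second, which clearly implies the third. In the third statement both weights must be nonzero. If $\Phi$ were a linear factor, then the functions $W_{31}\phi(z_2)-W_{21}\phi(z_3)$, $\phi\in\Phi$, would form a space annihilated by the control field and invariant under the drift. This contradicts (F5).
\end{proof}

\section{Additive Networks of Chen-Fliess Series: Lie Rank}\label{sec:rank}

In view of (F1), it remains to prove observability. This does not follow by duality. A nonlinear node may be observable only while it is excited, so the edges which feed it cannot be discarded. The key fact is that, for a generic gain, an element cannot have both its input variation and its output variation in a finite dimensional space fixed in advance, unless both are zero.

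\begin{lemma}\label{le:sensor}
Let a strictly nonlinear node, started at any $z_0\in U$, be fed by an accessible driver through $u=ap$, where $p$ is regular at $s_0$. Let $Z$ be a finite dimensional space of functions of $s$. The following holds for all but finitely many $a$. If $\xi,\zeta\in Z$ and the solution of
\begin{equation}\label{eq:variation}
\frac{d}{dt}\delta z=\Big(\frac{\partial f}{\partial z}+ap\,\frac{\partial g}{\partial z}\Big)\delta z+\xi g,\qquad \delta z(0)=\theta,
\end{equation}
satisfies $dh\,\delta z=\zeta$ for every input $v$, then $\theta=0$ and $\xi=\zeta=0$.
\end{lemma}

\begin{proof}
Consider the system with state $(s,z,\delta z)$ and output $e=dh\,\delta z-\zeta$. The coefficients of its generating series are linear in $(\theta,\xi,\zeta)$ and polynomial in $a$. If the lemma is false, then (F4) gives a nonzero triple $(\theta,\xi,\zeta)$, polynomial in $a$, for which this series vanishes for all $a$.

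\emph{Step 1: The variation is a function of the state.} Let $h_\eta$ denote the iterated Lie derivatives of $h$ along $F_a$ and $G$. By induction, those of $e$ have the form
\[
e_\eta=(d_zh_\eta)\,\delta z+\kappa_\eta(s,z,a)
\]
and are polynomial in $a$. Let $\mathcal O$ be the module spanned by the $h_\eta$ over the Laurent polynomials in $a$ with coefficients analytic near $s_0$. It is invariant under $F_a$ and $G$, and hence under $Y_{r-1}$. If $\phi(z)\in\mathcal O$, then
\[
F_a\phi=f\phi+ap\,g\phi,\qquad Y_{r-1}F_a\phi=a(Y_{r-1}p)\,g\phi
\]
show that $g\phi,f\phi\in\mathcal O$. As the node is observable, $\mathcal O$ contains a coordinate system at $z_0$. The corresponding combinations of the $e_\eta$ vanish on the leaf through $(s_0,z_0,\theta)$ and can be solved for $\delta z$. So for $a\ne0$ this leaf lies in a graph
\[
\delta z=\Theta(s,z,a),
\]
where $\Theta$ is a Laurent polynomial in $a$ with coefficients analytic near $(s_0,z_0)$.

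By Lemmas~\ref{le:total} and~\ref{le:leaf}, the cascade is accessible for all but finitely many $a$. The leaf is then open in the graph, so the graph is invariant. Regarding $\Theta$ as a vector field in $z$ depending on $s$, this gives
\begin{equation}\label{eq:Theta}
G\Theta=0,\qquad F\Theta+[f+apg,\Theta]=\xi g,\qquad \Theta h=\zeta.
\end{equation}
These equations hold for infinitely many $a$, and hence identically.

\emph{Step 2: Elimination of $\xi$.} Let $\mathcal S_k$ be the Lie algebra of vector fields in $z$ which map each of $h,fh,\ldots,f^kh$ to a constant. By \eqref{eq:Theta}, $\Theta$ takes values in $\mathcal S_0$. Suppose it takes values in $\mathcal S_k$ and that $g\in\mathcal S_k$. Then \eqref{eq:Theta} shows that $[f,\Theta]$ takes values in $\mathcal S_k$. Hence $\Theta f^{k+1}h=-[f,\Theta]f^kh$ is independent of $z$, and $\Theta$ takes values in $\mathcal S_{k+1}$.

The field $g$ cannot lie in every $\mathcal S_k$, as the functions $f^kh$ would then span a linear factor. Let $k$ be least with $g\notin\mathcal S_k$, so that $\Theta$ takes values in $\mathcal S_k$. Choose a partial derivative $\partial$ of positive order with $\partial(gf^kh)(z_0)\ne0$, and define an operator on vector fields $\tau$ by
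\[
P\tau=\tau-\frac{\partial(\tau f^kh)(z_0)}{\partial(gf^kh)(z_0)}\,g.
\]
It fixes $\mathcal S_k$ pointwise, has kernel $\re g$, and commutes with differentiation in $s$. Put $Q_0=-P\ad_f$ and $Q_1=-P\ad_g$. Applying $P$ to \eqref{eq:Theta} gives $F\Theta=(Q_0+apQ_1)\Theta$. The computation in \eqref{eq:decouple} now yields
\begin{equation}\label{eq:graded}
R_1\Theta=aQ_1\Theta,\qquad R_0\Theta=Q_0\Theta.
\end{equation}

\emph{Step 3: The leading coefficient.} Suppose $\Theta\ne0$, and let $\Theta^\ast$ be the coefficient of its highest power of $a$. Since $R_0$ and $R_1$ are independent of $a$, \eqref{eq:graded} gives $Q_1\Theta^\ast=0$ and $Q_0\Theta^\ast=R_0\Theta^\ast$. Let $\mathcal V$ be the span of the Taylor coefficients of $\Theta^\ast$ with respect to $s$ at $s_0$. Then
\[
0\ne\mathcal V\subseteq\mathcal S_0,\qquad Q_1\mathcal V=0,\qquad Q_0\mathcal V\subseteq\mathcal V.
\]
So $\mathcal V$ is an affine symmetry, which is excluded. Therefore $\Theta=0$. But then $\theta=0$, and \eqref{eq:Theta} gives $\xi=\zeta=0$, a contradiction.
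\end{proof}

\begin{lemma}\label{le:staticsensor}
Let $\sigma$ be analytic on $\re$ with $\sigma'$ not rational. Let $p$ be a nonconstant germ and $Z$ a finite dimensional space of germs at $s_0$. For generic $a$, the equation $\sigma'(ap)\xi=\zeta$ with $\xi,\zeta\in Z$ implies $\xi=\zeta=0$.
\end{lemma}

\begin{proof}
Otherwise (F4) gives an analytic family of solutions $\xi=\sum_ka^k\xi_k\ne0$, $\zeta=\sum_ka^k\zeta_k$, with $\xi_k,\zeta_k\in Z$. Writing $\sigma'(t)=\sum_n\gamma_nt^n$, it satisfies
\[
\sum_{k\le n}\gamma_{n-k}\,p^{n-k}\xi_k=\zeta_n,\qquad n\ge0.
\]
The module generated by $Z$ over the polynomial ring $\re[p]$ is finitely generated and torsion free, hence free. Apply a coordinate functional which does not annihilate every $\xi_k$. The result is an identity of formal series $\sigma'(ap)\hat\xi(a,p)=\hat\zeta(a,p)$, where $\hat\xi\ne0$ and both $\hat\xi$ and $\hat\zeta$ have bounded degree in $p$. Retain only the monomials $a^kp^l$ with one fixed value of $k-l$ which occurs in $\hat\xi$. Finitely many terms of $\hat\xi$ and $\hat\zeta$ remain. With $t=ap$, this expresses $\sigma'(t)$ as a quotient of polynomials, a contradiction.
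\end{proof}

The main result can now be stated. The matrix $W$ itself need not be generic.

\begin{theorem}\label{th:rank}
Consider an additive network in which every node is linear, an admissible Wiener node, or strictly nonlinear. Suppose that $\Gamma$ is strongly connected and that no pole of $H$ is a resonance of a strictly nonlinear node. Then for all gains outside a proper algebraic set, the network realization is strongly accessible and observable, and
\[
\rho_L(d_{ji})=\deg H+\sum_{k\ \text{\rm strictly nonlinear}}\rho_L(c_k).
\]
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the space of solutions of the scalar linear differential equation whose characteristic polynomial is that of $A$. A \emph{perturbation} of $\Sigma_S$ consists of a vector $\theta_k$ for each dynamic $k\in S$ and a function $\nu_l\in\mathcal E$ for each $l\in S$. Its \emph{response} is the signal $\delta u_0$ obtained by linearizing the elements and filters along the trajectories of $\Sigma_S$, with
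\[
\delta u_l=a_l\Big(\nu_l+\sum_{k\in S}b_k\,\delta p_{lk}\Big),\qquad \delta z_k(0)=\theta_k,\qquad \delta w_k(0)=0,\qquad \delta y_0=0.
\]
The initial state of $\Sigma_S$ is now allowed to vary, subject only to $z_k\in U_k$. Call a rooted set $S$ \emph{sensitive} if, for some gains and some initial state, only the zero perturbation has zero response. By (F4), this then holds for generic gains and states. The set $\{0\}$ is sensitive, since there $\delta u_0=\nu_0$. The first three steps show that any sensitive set $S$ which omits a vertex can be enlarged.

\emph{Step 1: Reduction to a chain.} As $\Gamma$ is strongly connected, some path leaves $S$, passes through $L\ge1$ distinct vertices outside $S$, and returns to $S$. Take $L$ minimal, and relabel so that these vertices are $1,\ldots,L$ in order. By minimality, only vertex $1$ among them receives an edge from $S$, only vertex $L$ sends an edge to $S$, and there is no edge $k\to l$ between them with $l>k+1$. In $\Sigma_{S\cup\{1,\ldots,L\}}$ take
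\[
a_l=\varepsilon^{1-l}\alpha_l,\qquad b_l=\varepsilon^l,\qquad l=1,\ldots,L.
\]
Replace $\nu_l$ by $\varepsilon^{l-1}\nu_l$ for these $l$. Write all perturbations and variations belonging to $S$, including the response, as $\varepsilon^L$ times new ones. The resulting equations are analytic in $\varepsilon$. For $\varepsilon\ne0$ the rescaling is invertible. By (F4), it suffices to show that the response determines the perturbation at $\varepsilon=0$.

At $\varepsilon=0$ the trajectories of $\Sigma_S$ are unaffected by the new elements. These form a chain with inputs $u_l=\alpha_lp_l$, where
\[
p_1=\sum_{k\in S}b_kp_{1k},\qquad p_l=p_{l,l-1}\quad(2\le l\le L).
\]
Their variations satisfy
\begin{equation}\label{eq:chain}
\delta u_1=\alpha_1\nu_1,\qquad \delta u_l=\alpha_l(\nu_l+\delta p_{l,l-1})\quad(2\le l\le L).
\end{equation}
The variational equations in $S$ are those of $\Sigma_S$ with $\nu_k$ replaced by $\nu_k+\delta p_{kL}$.

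Fix generic nonzero gains in $S$ and then a generic initial state $s_0$ of $\Sigma_S$. In particular, $\Sigma_S$ has no nonzero perturbation with zero response, and each $g_k$ is nonzero at $s_0$. By Theorem~\ref{th:access} and Lemma~\ref{le:nonconstant}, $p_1$ is excited, so it may be assumed regular and nonzero at $s_0$.

\emph{Step 2: Zero response confines $\zeta=\delta y_L$ to a finite dimensional space independent of $\alpha_1,\ldots,\alpha_L$.} Write $\Sigma_S$ as $\dot s=F+Gv$. Let $\Xi$ collect the variations of its element and filter states, the variation $\delta w_L$, and the states of autonomous linear systems generating $\nu_k$, $k\in S$. Then
\[
\dot\Xi=\mathcal A(s)\Xi+\mathcal B(s)\zeta,\qquad \delta u_0=\mathcal C(s)\Xi+D_{0L}\zeta.
\]
It will be shown that $\delta u_0=0$ implies $\zeta=K(s)\Xi$ for a fixed row vector $K$ which is analytic near $s_0$. This is clear if $D_{0L}\ne0$. Otherwise define
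\[
\mathcal C_\emptyset=\mathcal C,\qquad \mathcal C_{x_0\eta}=F\mathcal C_\eta+\mathcal C_\eta\mathcal A,\qquad \mathcal C_{x_1\eta}=G\mathcal C_\eta,
\]
so that
\begin{equation}\label{eq:inverse}
\frac{d}{dt}(\mathcal C_\eta\Xi)=\mathcal C_{x_0\eta}\Xi+\mathcal C_\eta\mathcal B\zeta+v\,\mathcal C_{x_1\eta}\Xi.
\end{equation}
Suppose $\mathcal C_\eta\mathcal B\equiv0$ for every word $\eta$. Then the solution with $\zeta=0$ and $\Xi(0)=\mathcal B(s_0)$ has zero output. This output is the response of $\Sigma_S$ to the perturbation
\[
\theta_k=a_kD_{kL}\,g_k(z_k(0)),\qquad \nu_k(t)=C_k\exp(At)B_L.
\]
That perturbation is nonzero because $H_{kL}\ne0$ for some $k\in S$, a contradiction.

Let $\eta$ be a shortest word with $\mathcal C_\eta\mathcal B\not\equiv0$. Since $s_0$ is generic, this function may be assumed nonzero there. If $\delta u_0=0$ for all inputs, then \eqref{eq:inverse} and induction on length give $\mathcal C_{\eta'}\Xi=0$ for $|\eta'|\le|\eta|$. One more application gives $\mathcal C_{x_0\eta}\Xi+\mathcal C_\eta\mathcal B\zeta=0$, which defines $K$.

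Consequently $\dot\Xi=(\mathcal A+\mathcal BK)\Xi$, and $\zeta$ is determined linearly by $\Xi(0)$. It therefore lies in a finite dimensional space of signals $Z_L$ which does not depend on $\alpha_1,\ldots,\alpha_L$.

\emph{Step 3: Choice of the gains along the chain.} For $l<L$, let $Z_l$ be the space of signals which the filter $H_{l+1,l}$, started at rest, maps into $\mathcal E$. A nonzero rational filter is injective, so $Z_l$ is finite dimensional. For $l\le L$, let $Z_l'$ be the space of the signals $\delta u_l/\alpha_l$ given by \eqref{eq:chain} as the perturbation varies. It too is finite dimensional. Neither $Z_l'$ nor $p_l$ depends on $\alpha_l,\ldots,\alpha_L$.

Start each dynamic element of the chain at a point of $U_l$ where $h_l$ is regular. For a static element $l\ge2$, the function $p_l$ is a nonzero linear form in $w_{l-1}$, and $w_{l-1}(0)$ is chosen so that $p_l$ is initially nonzero. Now select $\alpha_1,\ldots,\alpha_L$ in turn. Suppose $p_l$ is regular at the initial state, as $p_1$ is. Regard $p_l$ and $Z=Z_l+Z_l'$ as functions on one accessible driver. Take $\alpha_l\ne0$ such that the conclusion of Lemma~\ref{le:sensor} or Lemma~\ref{le:staticsensor} holds. In the static case, require also that $\sigma_l'(\alpha_lp_l)\ne0$ initially. If $l<L$, then $p_{l+1}$ is regular because relative degrees add in a cascade, so the selection can continue.

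Consider a perturbation with zero response. By Step~2, $\delta y_L\in Z_L$. Whenever $\delta y_l\in Z_l$, the choice of $\alpha_l$ gives $\delta u_l=\delta y_l=0$, and also $\theta_l=0$ if the element is dynamic. For $l\ge2$, \eqref{eq:chain} then gives $\delta y_{l-1}\in Z_{l-1}$. By descending induction, all variations in the chain vanish, and \eqref{eq:chain} yields $\nu_1=\cdots=\nu_L=0$. What remains is a perturbation of $\Sigma_S$ with zero response, which is zero. Hence $S\cup\{1,\ldots,L\}$ is sensitive.

\emph{Step 4: Minimality.} It follows that the set of all vertices is sensitive. Choose gains and a state which witness this, and consider the network realization at the corresponding state $(x,z)$. A tangent vector $(\delta x,\theta)$ annihilated by the observability codistribution produces zero output variation for every input. This variation is the response to the perturbation consisting of $\theta$ and $\nu_l(t)=C_l\exp(At)\delta x$. So $\theta=0$ and every $\nu_l=0$. Since $(A,C)$ is observable, $\delta x=0$.

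By (F4), for generic gains the network realization is observable on a dense set of states. It is also strongly accessible at its initial state by Theorem~\ref{th:access}. So (F3) shows that it is observable at the initial state, and (F1) gives the Lie rank. Finally, both rank conditions at the initial state, where $x=0$, involve only polynomials in the gains.
\end{proof}

When the weights are independent, as in \cite{GDE}, the connectivity hypothesis can be read from the original graph.

\begin{corollary}\label{co:graph}
Fix a directed graph in which every node lies on a walk from $i$ to $j$. If every node is strictly nonlinear, then for all edge weights outside a proper algebraic set,
\[
\rho_L(d_{ji})=\sum_{k=1}^m\rho_L(c_k).
\]
If every node is linear, an admissible Wiener node, or strictly nonlinear without resonances, then \eqref{eq:main} holds outside such a set.
\end{corollary}

\begin{proof}
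In the first case $H$ has no poles, so the resonance condition holds in both cases. For generic weights, $H_{lk}\ne0$ whenever a path through the linear part joins the corresponding terminals. To see this, retain one such path and set the other weights to zero. Hence $\Gamma$ is generically strongly connected. Also $\deg H$, being the rank of a Hankel matrix polynomial in $W$, generically takes its maximal value. Apply Theorem~\ref{th:rank} to one such $W$. Nonzero gains change neither the graph nor $\deg H$. So for some weights $\rho_L(d_{ji})$ equals the largest possible dimension of the network realization, and (F4) completes the proof.
\end{proof}

In particular, a strongly connected network of strictly nonlinear nodes with generic weights is minimal from every node to every node. Combining this with \cite{GDE} determines what is left after input-output linearization.

\begin{corollary}\label{co:zero}
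In the first case of Corollary~\ref{co:graph}, suppose each $c_k$ has relative degree $r_k$. For almost all weights, the internal dynamics in the normal form of a minimal realization of $d_{ji}$ have dimension
\[
\sum_{k=1}^m\rho_L(c_k)-\min_{\mathcal P}\sum_{k\in\mathcal P}r_k,
\]
where $\mathcal P$ ranges over the paths from $i$ to $j$. This number is zero if and only if $r_k=\rho_L(c_k)$ for all $k$ and every such path visits every node.
\end{corollary}

\begin{proof}
By \cite[Section~IV]{GDE}, the minimum is the relative degree of $d_{ji}$ for almost all weights. The dimension of the internal dynamics is the state dimension minus the relative degree \cite[Section~4.1]{Isidori}. Now use Corollary~\ref{co:graph} and $1\le r_k\le\rho_L(c_k)$.
\end{proof}

A related path condition for consensus networks of identical flat agents is given in \cite{Zelazo}, where the relative degree is compared with the full state dimension. The additional point here is that no smaller realization can remove any of the internal dynamics.

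\begin{example}
Let node $1$ feed nodes $2,\ldots,m-1$, each of which feeds node $m$. For $m=4$, this is the graph used in \cite{GDE} to exhibit a loss of relative degree. If all nodes are identical pendulums at rest, then the linearized input-output map has order at most $6$ for all weights. By Example~\ref{ex:nodes} and Corollary~\ref{co:graph}, the nonlinear map generically has Lie rank $2m$.

Suppose instead that all nodes are integrators, except that $M\le m-3$ of the middle nodes obey $\dot y=y^2+u$. The linear middle nodes collapse to one state, so generically $\deg H=3$ and $\rho_L(d_{m1})=3+M$.
\end{example}

\begin{example}
A Hopfield network has nodes $\dot z=-z+u$, $z(0)=0$, $y=\tanh z$. The nonconstant part of $H(\lambda)$ is $[\mathbf e_i\;\;W]/(\lambda+1)$, where $\mathbf e_i$ is the $i$-th unit vector. If every node lies on a walk from $i$ to $j$, then for generic gains
\[
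\rho_L(d_{ji})=\rank[\mathbf e_i\;\;W].
\]
Dilations still reduce the order, but the dual obstruction to linear observability disappears. For instance, take the edges $1\to2$, $2\to3$ and $3\to2$ with $i=1$ and $j=2$. The generic Lie rank is $3$, while the linearization has order $2$.
\end{example}

\begin{example}
Linear factors cannot be allowed in general by Corollary~\ref{co:identical}. The other two conditions in Definition~\ref{def:node} are also needed.

(a) Consider the two nodes
\[
\dot z_1=z_1^2+u,\quad \dot z_2=z_1z_2,\quad y=z_2
\qquad\text{and}\qquad
\dot z_3=u/z_4,\quad \dot z_4=z_3z_4,\quad y=z_3,
\]
with all initial values equal to one. Both are minimal. A function with $g\phi$ constant has the form $\alpha z_1+\chi(z_2)$ or $\alpha z_3z_4+\chi(z_4)$, respectively. Invariance under $f$ forces $\alpha=0$ and then $\chi'=0$, so neither node has a linear factor. However, $z_4\,\partial/\partial z_4$ spans an affine symmetry of the second. When the first node feeds the second, the variables $z_1$, $z_3$ and $z_2/z_4$ form a closed system. The Lie rank is thus at most $3$ for every weight.

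(b) Take the edges $1\to2\to4\to5$ and $1\to3\to5$. Let nodes $1$ and $5$ be integrators, and let nodes $3$ and $4$ be integrators followed by $\tanh$. Let node $2$ be $\dot y=y(u-y)$, $y(0)=1$, whose resonance $\lambda=0$ is a pole of $H$. For all nonzero weights, $\log y_2$ is a fixed linear combination of the arguments of the two static maps. The network realization is not accessible, and \eqref{eq:main} fails.
\end{example}

\section{Conclusions}

The generic Lie rank was determined for additive networks of linear, admissible Wiener and strictly nonlinear nodes, under connectivity and nonresonance conditions. Strictly nonlinear nodes lose none of their dynamics, and all remaining cancellation is accounted for by one transfer matrix. For identical nodes, the absence of a linear factor was shown to be exactly the condition under which reachability in the graph always implies generic strong accessibility.

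These results are local, and they concern accessibility rather than controllability. The Lie rank formula does not cover nodes of infinite Lie rank, other nodes having a linear factor or an affine symmetry, or weights constrained to be symmetric or of Laplacian form. Those cases are left open.

\end{document}
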